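# Stale Targets Can Beat Fresh Ones: The Fixed Point Kalman Filter versus Nonlinear Least–Squares TD

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed point Kalman filter of Choi and Van Roy fits $K$ basis functions to the fixed point of a contraction. It relaxes least–squares temporal–difference learning (LSTD) by never recomputing the target of an old sample. We show that undoing this relaxation can be harmful, even with unlimited computation. We assume independent samples, a sampled operator that contracts in mean square by a fixed factor $\alpha\in[1/2,1)$, and leverage $O(K)$. We also assume that temporal differences are $O(\sqrt K)$–Lipschitz and are bounded at the projected fixed point.

With suitable step sizes, the filter has bounded error after $O(K\log K)$ samples, and its error then decays at the usual rate. Yet for each $\epsilon\in(0,1/2)$ and large $K$, there is a nonlinear contraction on which LSTD with $K^{3/2-\epsilon}$ samples has, with high probability, a unique solution whose error exceeds any prescribed power of $K$. The exponent $3/2$ is sharp. After $O(K^{3/2}\log^4K)$ samples, LSTD has with high probability a solution of bounded error, and every other solution either satisfies the same bound or is exponentially far away.

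**Key Words:** Fixed point approximation, Kalman filter, least–squares, lower bounds, overfitting, sample complexity, temporal–difference learning.

## 1 Introduction

We study a question about the reuse of data in fixed point computation:

> When basis functions are fit to sampled values of $FJ$, and $J$ changes as the fit improves, should old samples be reevaluated at the new $J$?

It is tempting to think that only the cost of computation argues against doing so. We will see that for nonlinear $F$ there is a statistical cost as well, and we will determine its worst–case exponent.

### 1.1 Basis Functions and Samples

Our setting is that of Choi and Van Roy [7], with independent sampling. Let $S$ be a finite set, and let $D$ be a diagonal matrix of positive probabilities on $S$. Let $F$ be a contraction with factor $\alpha$ in the norm $\|J\|_D=(J'DJ)^{1/2}$, and let $J^*$ be its fixed point.

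The $K$ linearly independent columns of $\Phi$ are the basis functions, and $\Pi$ is the projection onto their span. The goal is to estimate the weight vector $r^*$ that satisfies $\Phi r^*=\Pi F\Phi r^*$. We write

$$\tau=\frac1{1-\alpha},\qquad \Sigma=\Phi'D\Phi,\qquad \|r\|=\|\Phi r\|_D,$$

and use $|\cdot|$ for the unweighted Euclidean norm.

The data are independent copies $z_1,\ldots,z_n$ of a sample $z$. A sample consists of a state $x$ drawn according to $D$, together with any further randomness. It provides the vector $\phi(z)\in\Re^K$ of basis function values at $x$. For each $r$, it also provides a *target* $\eta(z,r)$ with $E[\eta(z,r)\mid x]=(F\Phi r)(x)$. The *temporal difference* is

$$d(z,r)=\eta(z,r)-\phi(z)'r.$$

We abbreviate $\phi(z_t)$ to $\phi_t$.

**Example 1 Optimal Stopping.** *Let $z=(x,y)$ be a transition of a Markov chain in steady state, and let $G$ be the reward for stopping. The target used in [7, 17] is $\eta(z,r)=\alpha\max(G(y),(\Phi r)(y))$, which is nonlinear in $r$.*

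### 1.2 Stale and Fresh Targets

The fixed point Kalman filter is the recursion

$$r_{t+1}=r_t+\gamma_tH_t\phi_t\,d(z_t,r_t),\qquad H_t=\Big(\frac1t\sum_{s=1}^t\phi_s\phi_s'\Big)^{\dagger}.\tag{1}$$

With $\gamma_t=1/t$, it performs least–squares regression on the targets $\eta(z_s,r_s)$. These targets are stale, since each was computed from the weights available when its sample arrived.

LSTD [4] asks instead for weights $r$ that solve the regression whose targets are evaluated at $r$ itself. The normal equations are

$$\sum_{s=1}^n\phi_s\,d(z_s,r)=0.\tag{2}$$

We call (2) the *LSTD equation*. It is the empirical version of $\Phi r=\Pi F\Phi r$, and it should be distinguished from minimization of $\sum_sd(z_s,r)^2$, which generally does not estimate $r^*$. If one repeatedly refreshes all targets and refits, and the weights converge, then their limit solves (2).

Section 1.6 of [7] presents the filter as a tractable relaxation of LSTD for nonlinear $F$. For optimal stopping, Yu and Bertsekas [19] later developed methods that reevaluate old samples, and Chen et al. [6] improved the filter's asymptotic covariance. This suggests that solving (2) is the ideal toward which the filter should be improved. In the generality of [7], it is not.

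### 1.3 Related Work on Finite Samples

For linear $F$, finite–sample bounds for LSTD are given by Lazaric, Ghavamzadeh, and Munos [11]. Mou, Pananjady, and Wainwright [13] give matching upper and lower bounds for linear projected equations. Bhandari, Russo, and Singal [2] analyze temporal–difference learning, including optimal stopping. Our bound for the filter is a routine relative of theirs.

The closest precedents for our main results are in stochastic convex optimization. Shalev-Shwartz et al. [15] showed that empirical risk minimization can fail where stochastic gradient descent succeeds. Feldman [8] showed that a bad empirical minimizer can persist for a number of samples linear in the dimension. Carmon, Livni, and Yehudayoff [5] proved an upper bound that improves on uniform convergence. We borrow from lower bounds for gradient methods [1, 12, 14] the device of making the iterate record the data.

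In those constructions, a sample can push the iterate in a direction that depends on the iterate. In (2), a sample supplies one scalar and can push only along its own vector $\phi_s$. This restriction shapes both of our proofs and leads to the exponent $3/2$, which to our knowledge is new.

### 1.4 Contributions and Organization of the Paper

Section 2.1 introduces a mean–square contraction condition, a leverage bound $L$, a bound on temporal differences at $r^*$, and a Lipschitz constant $\Lambda$. Under these conditions, and with independent samples, we establish:

1. An error bound for the filter that takes effect after $O(L(\tau+\log L))$ samples, whatever the value of $\Lambda$.
2. An error bound for LSTD that takes effect after about $\tau^{3/2}\Lambda\sqrt{LK}$ samples. It excludes exponentially distant solutions.
3. An example in which the only solution of (2) is far from $r^*$ after $K^{-\epsilon}\tau\Lambda\sqrt{LK}$ samples. Here $K$ is large, $\alpha\ge1/2$, $L\ge2K$, and the parameters are polynomial in $K$.

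The third is our main result. The second shows that, for fixed $\alpha$, it cannot be improved by any power of $K$. Section 2 presents the two error bounds, and Section 3 constructs the example. The bound for LSTD is proved in the appendix.

## 2 Two Convergence Theorems

### 2.1 Assumptions

We begin by asking that the contraction property hold for the samples, in mean square.

**Assumption 1** *For all $r,\bar r$, we have $E[(\eta(z,r)-\eta(z,\bar r))^2]\le\alpha^2\|r-\bar r\|^2$.*

This is automatic when the sampling noise does not depend on $r$. It also holds in Example 1, because $y$ is distributed according to $D$.

The next two assumptions are familiar from regression.

**Assumption 2** *For all $z$, we have $\phi(z)'\Sigma^{-1}\phi(z)\le L$.*

The left side, called the leverage, has mean $K$. Hence $L\ge K$.

**Assumption 3** *There is a $\sigma>0$ such that $|d(z,r^*)|\le\sigma$ for all $z$.*

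The last assumption limits the sensitivity of a single sample.

**Assumption 4** *There is a $\Lambda\ge2\sqrt L$ such that $|d(z,r)-d(z,\bar r)|\le\Lambda\|r-\bar r\|$ for all $z,r,\bar r$.*

Assumption 2 gives $\|\Phi r\|_\infty\le\sqrt L\|r\|$. We may therefore take $\Lambda=2\sqrt L$ whenever the target is nonexpansive in $\Phi r$ for the maximum norm, as dynamic programming targets are. The case to keep in mind is $L=O(K)$ and $\Lambda=O(\sqrt K)$.

Equation (2) is invariant under a change of basis. So is (1), as long as the matrices $H_t$ used with nonzero step sizes are nonsingular. In this section and the appendix we therefore take $\Sigma=I$. Let $A(r)=-E[\phi(z)d(z,r)]$, so that $A(r^*)=0$.

**Lemma 1** *Let Assumption 1 hold. Then $A$ is a bijection of $\Re^K$. With $e=r-\bar r$ and $Q=e'(A(r)-A(\bar r))$,*

$$|e|/\tau\le|A(r)-A(\bar r)|\le2|e|,\qquad Q\ge|e|^2/\tau,\qquad E[(d(z,r)-d(z,\bar r))^2]\le2Q.$$

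**Proof:** Let $\Delta=\eta(z,r)-\eta(z,\bar r)$. Since $\Sigma=I$, we have $|E[\phi\Delta]|\le(E\Delta^2)^{1/2}\le\alpha|e|$. Thus $A$ is the identity minus an $\alpha$–contraction, which gives every claim but the last. Finally,

$$E[(\Delta-\phi'e)^2]\le2|e|^2-2e'E[\phi\Delta]=2Q.$$

**qed**

We will use two matrix Chernoff bounds [16]. Let $V$ be a sum of independent positive semidefinite $K\times K$ matrices, each of operator norm at most $L$. Then

$$E\lambda_{\max}(V)\le2\lambda_{\max}(EV)+L\log K.\tag{3}$$

If $EV=sI$, then $\frac34sI\preceq V\preceq\frac54sI$ with probability at least $1-2Ke^{-s/(48L)}$.

### 2.2 A Bound for the Fixed Point Kalman Filter

As in the experiments of [7], we let $H_t$ settle before the weights begin to move.

**Theorem 1** *There is an absolute constant $C$ with the following property. Let Assumptions 1–3 hold, and let $t_0=\lceil CL(\tau+\log L)\rceil$. Take $\gamma_t=0$ for $t\le t_0$ and $\gamma_t=3\tau/t$ afterward. Then for each $n\ge t_0$, with probability at least $0.9$,*

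$$\|r_{n+1}-r^*\|\le C\Big(\tau\sigma\sqrt{\frac Kn}+\frac{t_0}{n}\|r_1-r^*\|\Big).$$

**Proof:** Let $V_t=\sum_{s\le t}\phi_s\phi_s'$, $e_t=r_t-r^*$, $Q_t=e_t'A(r_t)$, and $a=3\tau$. Let $\mathcal E_t$ be the event that $\frac{s+1}2I\preceq V_s\preceq2sI$ for all $t_0\le s\le t$. For large $C$, the Chernoff bound and a sum over $s$ give $\Pr(\mathcal E_n)\ge0.95$.

For $t>t_0$, on $\mathcal E_{t-1}$, we have $e_{t+1}=e_t+aV_t^{-1}\phi_td_t$, where $d_t=d(z_t,r_t)$. Hence

$$e_{t+1}'V_te_{t+1}=e_t'V_{t-1}e_t+(\phi_t'e_t)^2+2a\,d_t\phi_t'e_t+a^2d_t^2\,\phi_t'V_t^{-1}\phi_t.$$

Here $\phi_t'V_t^{-1}\phi_t\le2|\phi_t|^2/t$. By Lemma 1, the mean of $|\phi_t|^2d_t^2$ given the past is at most $4LQ_t+2\sigma^2K$. Since $t\ge8aL$, the last three terms have conditional mean at most

$$|e_t|^2-aQ_t+\frac{4a^2\sigma^2K}t\;\le\;-2|e_t|^2+\frac{36\tau^2\sigma^2K}t.$$

Let $X_t=e_{t+1}'V_te_{t+1}1_{\mathcal E_t}$. Using $X_{t-1}\le2t|e_t|^2$, we obtain

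$$t\,EX_t\le(t-1)EX_{t-1}+36\tau^2\sigma^2K.$$

Therefore $EX_n\le2t_0^2|e_1|^2/n+36\tau^2\sigma^2K$. On $\mathcal E_n$ we have $|e_{n+1}|^2\le2X_n/n$, and Markov's inequality completes the proof. **qed**

### 2.3 A Bound for LSTD

The preceding proof depends on $r_t$ being independent of $z_t$. No such independence is available in (2). The usual remedy is uniform convergence over a Euclidean ball, which for fixed $\alpha$ asks for about $\Lambda^2K$ samples. In our main case this is $K^2$. Fewer samples suffice.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let Assumptions 1–4 hold, and let $n\ge3$ satisfy*

$$n\ge C\tau^{3/2}\Lambda\sqrt{LK}\,\log^4n.$$

*Then, with probability at least $0.9$, Equation (2) has a solution satisfying*

$$\|r-r^*\|\le C\tau\sigma\Big(\sqrt{\frac Kn}+\frac{\tau\Lambda K\log^2n}n\Big),\tag{4}$$

*and every solution with $\|r-r^*\|\le2^n\sigma$ satisfies (4).*

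In particular, (4) holds for the solution nearest to any initial guess within $2^{n-2}\sigma$ of $r^*$. The proof is in the appendix.

## 3 A Lower Bound for LSTD

We now show that, below this sample size, LSTD can fail badly. The samples in our example are free of noise. Since the solution is unique, no rule for choosing among solutions can help.

**Theorem 3** *Fix $\epsilon\in(0,1)$ and $p\ge2$, and let $K$ be sufficiently large in terms of $\epsilon$ and $p$. Suppose that $\alpha\ge1/2$, $L\ge2K$, $\Lambda\ge2\sqrt L$, and $\tau,L,\Lambda\le K^p$. Let $n$ satisfy*

$$\tau L\log^2K\le n\le K^{-\epsilon}\,\tau\Lambda\sqrt{LK}.$$

*Then there exist a finite set $S$, probabilities $D$, $K$ basis functions, and an $\alpha$–contraction $F$ with the following properties.*

1. *The exact samples $z=x$, $\eta(x,r)=(F\Phi r)(x)$ satisfy Assumptions 1–4 with $\sigma=1$. Moreover, $\|r^*\|\le1$ and $\|J^*-\Phi r^*\|_\infty\le1$.*
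2. *With probability at least $0.99$, Equation (2) has exactly one solution $\hat r$, and $\|\hat r-r^*\|\ge K^p$.*

For instance, fix $\alpha$ and $\epsilon<1/2$, and take $L=2K$, $\Lambda=2\sqrt L$, and $n=\lfloor K^{3/2-\epsilon}\rfloor$. By Theorem 1, the filter started at zero has error $O(K^{-1/4+\epsilon/2})$. On the same data, LSTD has error at least $K^p$.

To motivate the construction, suppose that part of the weight vector holds a codeword of norm $a$ that names about $K$ of the sampled states. The operator may raise the targets of just these states by about $\Lambda a$. They have negligible probability, so it remains a contraction. If their basis vectors are orthogonal, however, the empirical solution moves by about $(\tau\Lambda\sqrt{LK}/n)\,a$.

We arrange for this movement to spell a larger codeword, which names further sampled states, and so on. The first codeword is produced from small traces that the samples leave in the weights.

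### 3.1 States and Basis Functions

Throughout this section, inequalities are asserted for sufficiently large $K$. Define the constants

$$q=2^{61},\qquad j_0=\lceil2/\epsilon\rceil,\qquad T=j_0+1+\lceil(4p+2)/\epsilon\rceil,$$

which we have not tried to optimize. Let $b=\lceil\log_2(K^2\Lambda^2)\rceil=O(\log K)$, and for $0\le j\le T$ let

$$k_j=(2b+2)^{T-j}\Big\lfloor\frac K{3(2b+2)^T}\Big\rfloor.$$

Then $k_j\ge K/(\log K)^{O(1)}$ and $\sum_{l>j}k_l\le k_j/(2b+1)$. We also set

$$\theta=\frac2\tau,\qquad\lambda=\sqrt{\frac L{b+1}},\qquad\kappa=\frac\lambda{n\theta},\qquad\beta=K^{\epsilon/2},\qquad a_j=\kappa\beta^{\,j-j_0-1/2}.$$

Note that $\theta\le1$. The bounds on $n$ and the choices of $j_0$ and $T$ give

$$\frac{K^\epsilon}{2\Lambda\sqrt{K(b+1)}}\le\kappa\le\frac1{\sqrt L},\qquad a_0\le\frac\kappa K,\qquad a_T\ge2K^p.\tag{5}$$

The coordinates of $r$ are organized as follows. For $0\le j\le T$, *register* $j$ consists of $k_j$ coordinates $(j,i)$, called *positions*. We denote its content by $r^{(j)}$. For $j\ge1$, each position has two *slots*, $(j,i,+)$ and $(j,i,-)$. Each slot has $2b$ *label coordinates* of its own, indexed by $\{1,\ldots,b\}\times\{0,1\}$. This uses at most $3k_0\le K$ coordinates, and the rest are idle.

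There are three kinds of states. Their temporal differences involve functions $\psi:\Re^K\to\Re^K$ and $f_x:\Re^K\to[0,\infty)$ that we define in Section 3.2.

1. Each coordinate $\omega$ has one *ordinary* state, with probability $1/L$. Its vector $\phi$ equals $\sqrt L$ at $\omega$ and zero elsewhere. Its temporal difference is $\theta\sqrt L(\psi_\omega(r)-r_\omega)$.
2. Each slot has one *rare* state $x=(j,i,\pm,y)$ for every string $y\in\{0,1\}^b$, with probability $2^{-b}/n$. Its vector $\phi$ equals $\pm\lambda$ at position $(j,i)$, equals $\lambda$ at the label coordinates $(1,y_1),\ldots,(b,y_b)$ of its slot, and is zero elsewhere. Its temporal difference is $1+f_x(r)$.
3. One *null* state has $\phi=0$ and $d=0$. It takes the remaining probability, which is at least $1-K/L-K/n>0$.

Let $\eta(x,r)=d(x,r)+\phi(x)'r$. Define $(FJ)(x)=\eta(x,r)$, where $\Phi r=\Pi J$.

### 3.2 The Operator

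A *pattern* is a set $U$ of label coordinates. A slot *shows* the string $y$ if its part of $U$ is exactly $\{(1,y_1),\ldots,(b,y_b)\}$. A position is *usable* if both of its slots show strings. Positions of register $0$ are always usable. Let $G_j$ be the set of usable positions of register $j$, and call $U$ *admissible* if $|G_j|\ge k_j/10$ for every $j$.

For $j\ge1$, let $c_j$ be the list whose $i$th entry is the string shown by slot $(j,i,+)$ if $i\in G_j$, and a blank otherwise. The *message* for register $j$ is

$$m_j(U)=(G_j,c_{j+1},\ldots,c_T).$$

Let $\mathcal M_j$ be the set of messages that arise from admissible patterns. Then

$$|\mathcal M_j|\le2^{k_j}\,2^{(b+1)\sum_{l>j}k_l}\le4^{k_j}.$$

A message $m\in\mathcal M_{j-1}$ contains $c_j$ and determines the next message, which we denote by $m^+\in\mathcal M_j$.

Each message must be written using only the usable positions. This is a form of coding for defective memories [10], and a greedy argument suffices.

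**Lemma 2** *For each $j$, there are words $w_j(m)\in\{0,\ldots,q\}^{k_j}$, $m\in\mathcal M_j$, such that the support of $w_j(m)$ is the set $G_j$ specified by $m$, and words of distinct messages differ in more than $k_j/20$ places.*

**Proof:** Choose the words one at a time. At least $q^{k_j/10}$ words have the required support. Each earlier choice excludes at most $2^{k_j}q^{k_j/20}$ of them. Since $8^{k_j}q^{k_j/20}<q^{k_j/10}$, one always remains. **qed**

We next define functions that recognize patterns and words. Let $[t]=\min(1,\max(0,t))$ and $\chi(t)=\max(0,\min(t,4q-t))$. The function $\chi$ is $1$–Lipschitz, equals $t$ on $[0,2q]$, and vanishes outside $(0,4q)$. We apply it to vectors componentwise. Define

$$R_U(r)=\Big[1-2\max_{\text{label }\omega}\big|[2r_\omega/\kappa]-1_U(\omega)\big|\Big],$$

$$R_{j,m}(r)=\Big[2-\frac{20}{\sqrt{k_j}}\big|\chi(r^{(j)}/a_j)-w_j(m)\big|\Big].$$

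Their Euclidean Lipschitz constants are at most $4/\kappa$ and $20/(a_j\sqrt{k_j})$, respectively. At any $r$, at most one $R_U$ is nonzero. For each $j$, at most one $R_{j,m}$ is nonzero, because distinct words are more than $\sqrt{k_j}/5$ apart.

The function $\psi$ is zero outside register $0$, where it equals

$$\psi^{(0)}(r)=a_0\sum_{U\text{ admissible}}R_U(r)\,w_0(m_0(U)).$$

For a rare state with a minus sign, let $f_x=0$. For $x=(j,i,+,y)$, let

$$f_x(r)=\frac{a_j}\kappa\sum_mR_{j-1,m}(r)\,w_j(m^+)_i,$$

where the sum is over those $m\in\mathcal M_{j-1}$ whose list $c_j$ has $y$ as its $i$th entry.

### 3.3 Verifying the Assumptions

We now prove the first part of Theorem 3. The ordinary states contribute $I$ to $\Sigma$. The rare states of a position have total probability $2/n$ and satisfy $|\phi|^2=L$. Those of different positions involve disjoint coordinates. Hence rare states contribute at most $(2L/n)I$, and $I\preceq\Sigma\preceq2I$. Assumption 2 follows, and $|e|\le\|e\|$ for all $e$.

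When $\psi$ or $f_x$ is compared at two points, at most two terms of its sum are involved. By (5), the Euclidean Lipschitz constants of $\psi$ and $f_x$ are therefore at most

$$\frac{8qa_0\sqrt K}\kappa\le\frac14\qquad\text{and}\qquad\frac{40q\beta}{\kappa\sqrt{k_{j-1}}}\le80q\Lambda K^{-\epsilon/2}\sqrt{\frac{K(b+1)}{k_{j-1}}}\le\Lambda,$$

respectively. Ordinary states have Lipschitz constant at most $\frac54\sqrt L\le\Lambda$. This gives Assumption 4.

For Assumption 1, let $e=r-\bar r$. The ordinary states contribute

$$|(1-\theta)e+\theta(\psi(r)-\psi(\bar r))|^2\le\Big(1-\frac3{2\tau}\Big)^2|e|^2$$

to $E[(\eta(x,r)-\eta(x,\bar r))^2]$. At any point, $f_x$ is nonzero for at most one state per position. So $f_x(r)\ne f_x(\bar r)$ for at most $2K$ states, and the rare states contribute at most

$$2\Big(\frac{2L}n+\frac{2K\,2^{-b}\Lambda^2}n\Big)|e|^2\le\frac{6L}n|e|^2\le\frac3{8\tau}|e|^2.$$

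Since $\tau\ge2$, we have $(1-\frac3{2\tau})^2+\frac3{8\tau}\le(1-\frac1\tau)^2=\alpha^2$. Assumption 1 follows. Because $\Pi$ is nonexpansive, $F$ is an $\alpha$–contraction on all of $\Re^{|S|}$.

We claim that $r^*$ equals $\kappa/2$ on label coordinates and zero elsewhere. At this vector, $R_U$ is nonzero only for the full pattern, which is not admissible. Every $R_{j,m}$ vanishes, since $|w_j(m)|\ge\sqrt{k_j/10}$. Thus $\psi$ and all $f_x$ vanish.

The component of $E[\phi d]$ at a label coordinate is then $-\theta\kappa/2+\lambda/(2n)=0$. At a position with slots, the two slots cancel. All other components are zero as well. This proves the claim.

By (5), $|d(x,r^*)|\le1$ for all $x$, and $\|r^*\|\le1$. Finally, $\Pi F\Phi r^*=\Phi r^*$ shows that $F\Phi r^*$ is a fixed point of $F$. Hence $J^*-\Phi r^*=d(\cdot,r^*)$, which completes the first part.

### 3.4 Solving the LSTD Equation

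Let $\hat D_\omega$ be $L/n$ times the number of samples of the ordinary state of $\omega$.

**Lemma 3** *With probability at least $0.99$, all of the following hold.*

(a) *$|\hat D_\omega-1|\le1/(100q)$ for every $\omega$.*

(b) *No rare state is sampled twice.*

(c) *No slot receives more than $\log K$ samples.*

(d) *For each $j\ge1$, at least $k_j/10$ positions of register $j$ receive exactly one sample in each of their two slots.*

**Proof:** We show that each failure probability tends to zero as $K$ grows. For (a), use the scalar Chernoff bound and $n/L\ge\log^2K$. There are at most $K$ slots, so union bounds give failure probabilities of at most $K2^{-b}$ for (b) and $K/\lceil\log K\rceil!$ for (c).

In (d), a position qualifies with probability $(1-1/n)(1-2/n)^{n-2}\ge1/8$. Redrawing one sample changes the number of qualifying positions by at most two, and changes it with probability at most $4k_j/n$. By the Efron–Stein inequality [3], this number has variance at most $8k_j$. Chebyshev's inequality gives (d). **qed**

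Fix a sample with these properties, and let $X$ be the set of rare states in it. Coordinate $\omega$ of Equation (2) can be written as

$$r_\omega=\psi_\omega(r)+\frac\kappa{\hat D_\omega}\sum_{x\in X}\frac{\phi_\omega(x)}\lambda\,(1+f_x(r)).\tag{6}$$

Let $\hat U$ be the set of label coordinates at which $\phi(x)$ is nonzero for some $x\in X$. By (b), a slot shows a string in $\hat U$ exactly when it received one sample. By (d), $\hat U$ is admissible. Write $\hat m_j=m_j(\hat U)$ and $\hat w_j=w_j(\hat m_j)$.

Let $\nu_{j,i}$ be the number of samples in slot $(j,i,+)$ minus the number in slot $(j,i,-)$. Define

$$v^{(0)}=a_0\hat w_0,\qquad v^{(j)}_i=\frac{\kappa\nu_{j,i}+a_j\hat w_{j,i}}{\hat D_{(j,i)}}\quad(j\ge1).$$

**Lemma 4** *If $r^{(j)}=v^{(j)}$, then $R_{j,\hat m_j}(r)=1$.*

**Proof:** The case $j=0$ is immediate. For $j\ge1$, it suffices to show that $|\chi(v_i^{(j)}/a_j)-\hat w_{j,i}|\le1/20$ for each $i$.

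If $i$ is usable, then $\nu_{j,i}=0$. By (a), $v_i^{(j)}/a_j$ lies in $[0,2q]$ and within $1/50$ of $\hat w_{j,i}$.

If $i$ is not usable, then $\hat w_{j,i}=0$, and there are two cases. When $j\le j_0$, the number $v_i^{(j)}/a_j$ is either zero or at least $\sqrt\beta/2\ge4q$ in absolute value, so $\chi$ maps it to zero. When $j>j_0$, property (c) bounds its absolute value by $2\log K/\sqrt\beta\le1/20$. **qed**

We can now solve (6) one register at a time. Let $r$ be any solution. At a label coordinate, $\psi$ vanishes and every term of the sum is nonnegative. Hence, *whatever the values of the $f_x$*, we have $r_\omega\ge\kappa/2$ on $\hat U$ and $r_\omega=0$ on the other label coordinates. It follows that $R_{\hat U}(r)=1$. No rare state involves register $0$, so (6) gives $r^{(0)}=v^{(0)}$.

Suppose that $r^{(j-1)}=v^{(j-1)}$. By Lemma 4, the sampled plus state at each usable position $(j,i)$ has $f_x(r)=a_j\hat w_{j,i}/\kappa$. Every other sampled rare state of register $j$ has $f_x(r)=0$. Equation (6) then gives $r^{(j)}=v^{(j)}$.

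By induction, all registers are determined. They determine every $f_x(r)$, and hence the label coordinates, through (6). The idle coordinates are zero. So there is at most one solution.

Conversely, set the registers to $v^{(0)},\ldots,v^{(T)}$, and define the other coordinates by (6). The label coordinates again give $R_{\hat U}=1$, and the computations above show that (6) holds in every register. So a solution $\hat r$ exists.

At a usable position of register $T$, this solution is at least $a_T/2\ge K^p$, while $r^*$ is zero. Theorem 3 follows. **qed**

### 3.5 A Dynamic Programming Interpretation

When $\Lambda=2\sqrt L$, the same targets arise from a discounted zero–sum game, through a standard min–max representation (see [9]). Add a finite set $Y$ of states that are never sampled. Let their vectors $\phi(y)$ be $12\sqrt L$ times a $\frac12$–net of the unit sphere, and set $\eta=0$ on them. Define

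$$(\tilde FJ)(x)=\inf_r\,\max_{y\in Y}\big\{\eta(x,r)-\alpha\phi(y)'r+\alpha J(y)\big\}.$$

This is the dynamic programming operator of a game in which one player chooses $r$ and the other chooses the next state.

Each $\eta(x,\cdot)$ is $3\sqrt L$–Lipschitz, and $\alpha\max_y\phi(y)'e\ge3\sqrt L|e|$ for all $e$. So for $J=\Phi\bar r$ the infimum is attained at $r=\bar r$, and $(\tilde F\Phi\bar r)(x)=\eta(x,\bar r)$. Both algorithms therefore behave exactly as before. Monotonicity and contraction in the maximum norm do not prevent the failure. For $\tilde F$, we claim contraction in $\|\cdot\|_D$ only on the span of the basis functions.

## 4 Conclusion

The stale targets of the fixed point Kalman filter were introduced to save computation. They also ensure that no sample is evaluated at weights it has influenced, and this can be worth a polynomial factor in data.

Under our assumptions, with independent samples, fixed $\alpha\ge1/2$, $L=O(K)$, and $\Lambda=O(\sqrt K)$, the filter's guarantee begins at about $K$ samples. The worst–case threshold for LSTD has exponent $3/2$. For larger $\Lambda$, which the convergence theorem of [7] permits, the gap can be any fixed power of $K$.

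Our example is artificial, depends on the sample size, and requires very large $K$. It is not an optimal stopping problem, and we do not claim that the gap occurs there. It would be useful to know whether convexity of the targets in $r$ rules it out. Our two bounds for LSTD also differ by a factor of $\sqrt\tau$, which we have not closed.

## A Proof of Theorem 2

The idea is that overfitting a few samples moves the weights along a few of the vectors $\phi_s$. Such a displacement has a short description, so it can single out only a few further samples. We express this through a norm that measures both the length and the complexity of a displacement.

Write $\ell=\log n$ and $B=\tau\Lambda$. The symbol $\lesssim$ hides absolute constants. The hypothesis reads

$$n\ge C\ell^4B\sqrt{\tau LK}.\tag{7}$$

Since $\Lambda\ge2\sqrt L$, it implies $n\ge C\ell^4\tau L$. In particular, $n$ is large and exceeds $B\sqrt{LK}$ and $L$.

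Let $g(z,u)=-d(z,A^{-1}(u))$. By Lemma 1,

$$E[\phi g(z,u)]=u,\quad E[(g(z,u)-g(z,\bar u))^2]\le2\tau|u-\bar u|^2,\quad|g(z,u)-g(z,\bar u)|\le B|u-\bar u|.\tag{8}$$

A vector $r$ solves (2) exactly when $u=A(r)$ is a fixed point of

$$\xi(u)=u-\frac1n\sum_{s=1}^n\phi_sg(z_s,u).$$

Since $E|\xi(0)|^2\le\sigma^2K/n$, with probability at least $0.99$ we have

$$|\xi(0)|\le10\sigma\sqrt{K/n}.\tag{9}$$

For $0\le i\le2n$, let $\rho_i=2^i\cdot40\sigma K/\sqrt n$ and $g_i(z,u)=(g(z,\rho_iu)-g(z,0))/\rho_i$. Each $g_i$ satisfies (8) and vanishes at $u=0$.

### A.1 Reduction to a Finite Pool

Draw a pool of $n^{30}$ independent samples, and then draw $z_1,\ldots,z_n$ uniformly from the pool with replacement. The drawn indices are distinct except with probability at most $n^{-28}$. So this changes the law of the data by at most $n^{-28}$ in total variation.

Let $\tilde E$ denote the average over the pool. With probability at least $0.99$, we have $\tilde E[\phi\phi']\preceq2I$ and, for all $i$ and all $u,\bar u$ in the unit ball,

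$$|\tilde E[\phi g_i(z,u)]-u|\le n^{-2},\qquad\tilde E[(g_i(z,u)-g_i(z,\bar u))^2]\le2\tau|u-\bar u|^2+n^{-8}.\tag{10}$$

To see this, note that each scalar quantity being averaged has range at most $4n^2$ and is $4n^2$–Lipschitz in $u$ and in $\bar u$. By Hoeffding's inequality, its average deviates from its mean by more than $n^{-9}$ with probability at most $2e^{-n^8/8}$. Take a union bound over $i$, over components, and over pairs from an $n^{-12}$–net of the unit ball with at most $(3n^{12})^K$ points. The Lipschitz bounds extend the result to the whole ball.

We condition on such a pool in the next two subsections.

### A.2 A Maximal Inequality

Let $W$ be the convex hull of the Euclidean ball of radius $K^{-1/2}$ and the vectors $\pm\phi(z)/\sqrt L$, for $z$ in the pool. The norm with unit ball $W$ satisfies

$$|u|\le\|u\|_W\le\sqrt K|u|,\qquad\|\phi_s\|_W\le\sqrt L.$$

For a function $h$ on the pool, let $Z(h)=\frac1n\sum_s\phi_sh(z_s)-\tilde E[\phi h]$.

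**Lemma 5** *Let $m\ge1$. Let $\mathcal H$ be a set of at most $e^m$ functions, each with $\tilde E[h^2]\le v^2$ and $|h|\le M$. Then*

$$E\max_{h\in\mathcal H}|Z(h)|\lesssim v\sqrt{\frac Ln}+M\sqrt{\frac mn},$$

$$E\max_{h\in\mathcal H}\|Z(h)\|_W\lesssim\sqrt{L(K+m)}\Big(\frac v{\sqrt n}+\frac{M\sqrt m}n\Big).$$

**Proof:** By Gaussian symmetrization [18], we may replace $Z(h)$ by $\frac1n\sum_s\zeta_s\phi_sh(z_s)$, with $\zeta$ standard normal, at the cost of a constant factor. Let $Y^2=\max_h\sum_sh(z_s)^2$. The inequality $e^t\le1+2t$ on $[0,1]$ gives

$$E\exp(Y^2/M^2)\le\exp(m+2nv^2/M^2),$$

so $EY^2\le2nv^2+M^2m$.

Condition on the samples, and let $V=\sum_s\phi_s\phi_s'$. The Euclidean norm of the Gaussian sum has mean at most $\sqrt LY/n$. It is Lipschitz in $\zeta$ with constant $M\lambda_{\max}(V)^{1/2}/n$. The $W$–norm has mean at most $\sqrt{KL}Y/n$. By the triangle and Cauchy–Schwarz inequalities, it is Lipschitz with constant $\sqrt LY/n$.

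By Gaussian concentration [3], the expected maximum of $e^m$ functions of $\zeta$ with Lipschitz constant $a$ exceeds their largest mean by at most $a\sqrt{2m}$. Now average over the samples, using $L\le n$ and the bound $E\lambda_{\max}(V)\lesssim n$ from (3). **qed**

### A.3 A Norm in Which the Sampling Error Is Small

For a small absolute constant $c>0$, let

$$\mu=\min\Big(\sqrt K,\frac{c\sqrt n}{B\ell^2}\Big),\qquad N(u)=\max(\|u\|_W,\mu|u|).$$

Let $\mathcal B$ be the unit ball of $N$. Note that $N(u)\le\sqrt K|u|$.

**Lemma 6** *If $c$ is sufficiently small and $C$ is sufficiently large, then with probability at least $0.99$, for all $i$ and all $u\in\rho_i\mathcal B$,*

$$N(\xi(u)-\xi(0))\le\rho_i/4.$$

**Proof:** The Gaussian width of $W$ is at most $1+\sqrt{2\log(2n^{30})}\lesssim\sqrt\ell$. Sudakov's inequality [18] states that a $\delta$–separated subset of a set of width $w$ has log–cardinality $\lesssim w^2/\delta^2$. Together with the volume bound, this shows that for $n^{-4}/2\le\delta\le1$, the set $\mathcal B$ contains a Euclidean $\delta$–net of log–cardinality $\lesssim\ell\min(K,\delta^{-2})$.

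Let $\delta_j=2^{-j}\min(1,1/\mu)$, stopping at the first $j$ with $\delta_j\le n^{-4}$. There are $O(\ell)$ levels. Take a net at each level, using $\{0\}$ at level $0$. For $u\in\mathcal B$, let $u_j$ be a nearest point of net $j$. Then $g_i(\cdot,u)$ is the sum of the increments $g_i(\cdot,u_j)-g_i(\cdot,u_{j-1})$ and a remainder bounded by $Bn^{-4}$. The remainder contributes at most $2n^{-3}$ to $N(Z(g_i(\cdot,u)))$.

We have $|u_j-u_{j-1}|\le3\delta_j$. By (8) and (10), the increments at level $j$, over all $i$ and $u$, satisfy the conditions of Lemma 5 with

$$m\lesssim\ell\min(K,\delta_j^{-2}),\qquad v\lesssim\sqrt\tau\,\delta_j\le\sqrt\tau/\mu,\qquad M=3B\delta_j.$$

In particular, $m\lesssim K\ell$ and $M\sqrt m\lesssim B\sqrt\ell$. Summing over levels gives

$$E\sup_{i,\;u\in\mathcal B}N(Z(g_i(\cdot,u)))\lesssim\ell^2\Big(\frac1\mu\sqrt{\frac{\tau LK}n}+\frac{B\sqrt{LK}}n+\sqrt{\frac{\tau L}n}+\frac{\mu B}{\sqrt n}\Big)+n^{-3}.$$

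By (7) and the definition of $\mu$, the right side is $\lesssim c+1/(cC)+C^{-1/2}$. Choose $c$ and then $C$ so that the expectation is at most $1/800$. The supremum is then at most $1/8$ with probability at least $0.99$.

For $u\in\mathcal B$, we have

$$\frac{\xi(\rho_iu)-\xi(0)}{\rho_i}=\big(u-\tilde E[\phi g_i(z,u)]\big)-Z(g_i(\cdot,u)).$$

By (10), the first term has $N$–norm at most $\sqrt Kn^{-2}\le1/8$. The lemma follows. **qed**

### A.4 Locating the Solutions

With probability greater than $0.95$, the pool is as in Section A.1, and both (9) and the conclusion of Lemma 6 hold. Then $N(\xi(0))\le\rho_0/4$. The continuous map $\xi$ therefore sends $\rho_0\mathcal B$ into itself, and it has a fixed point there by Brouwer's theorem.

Now let $r$ be any solution of (2) with $|r-r^*|\le2^n\sigma$, and let $u=A(r)$. Then $N(u)\le2^{n+1}\sigma\sqrt K\le\rho_{2n}$. If $\rho_{i-1}<N(u)\le\rho_i$ for some $i\ge1$, then

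$$N(u)=N(\xi(u))\le\rho_i/4+\rho_0/4<\rho_{i-1},$$

a contradiction. Hence $u\in\rho_0\mathcal B$.

For every $u\in\rho_0\mathcal B$, Lemma 1 gives $|A^{-1}(u)-r^*|\le\tau\rho_0/\mu$. This implies (4) when $C\ge40/c$. Returning to independent samples costs at most $n^{-28}$ in probability, and Theorem 2 follows. **qed**
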